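\documentclass[final,3p,times]{elsarticle}

\usepackage[american]{babel}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pp}{\mathbb{P}}
\DeclareMathOperator{\sign}{sign}
\newcommand{\Off}{\ensuremath{\mathrm{(O)}}\xspace}
\newcommand{\Def}{\ensuremath{\mathrm{(D)}}\xspace}
\newcommand{\catp}{\ensuremath{\mathrm{(cat+)}}\xspace}

\begin{document}
\begin{frontmatter}

\title{What Can a Weaker Player Gain in a Long Match?\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a match of $N$ games, a player picks an offensive or a defensive style before
each game, so as to maximize the expected sign of her final score. Offense wins
with probability $p_w$ and loses with probability $p_\ell>p_w$. The main theorem
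of Anselmi and Gaujal states that, as $N\to\infty$, the optimal gain tends to
$-1$ if defense is strictly losing, to $0$ if defense is fair but not a sure
draw, and to $\max(0,2p_w/p_\ell-1)$ if defense is a sure draw.

We give a short proof of these limits under the original hypotheses. The three
upper bounds come from one observation: the transition operators of the two
styles commute, so a style that is best at every score in the last game is best
in every game. It then suffices to replace the sign by a larger payoff for which
such a style exists.

When defense is a sure draw, the original theorem also contains a
finite-horizon identity. We show that this identity is false in general,
determine exactly when it holds, and replace it by an explicit threshold policy
that is optimal at every horizon.
\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{A four-game match}
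\label{sec:example}

A chess player meets a stronger opponent over four games. Before each game, she
has two options:
\begin{itemize}
\item offense \Off, which wins with probability $3/8$ and loses with
probability $5/8$;
\item defense \Def, which always draws.
\end{itemize}
A reasonable plan is to attack until she leads and to draw from then on, with
one exception: if the score is level before the last game, she takes the draw.
Anselmi and Gaujal~\cite{AG} call this plan \emph{catenaccio+}, written \catp.
Suppose that she loses the first game and wins the second.
\begin{center}
\emph{With a level score and two games left, should she stick to the plan?}
\end{center}
Count $+1$ for a won match, $0$ for a tie and $-1$ for a lost match. From this
position the plan is worth $3/8-(5/8)^2=-1/64$, so she does better by drawing
twice. With this one change, she wins the match exactly when she wins the first
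game, and she loses it exactly when she loses the first two games and fails to
win both of the others. Her expected gain is
\[
\frac38-\Bigl(\frac58\Bigr)^2\Bigl(1-\Bigl(\frac38\Bigr)^2\Bigr)=\frac{161}{4096},
\qquad\text{against}\qquad
\frac{161}{4096}-\frac58\cdot\frac38\cdot\frac1{64}=\frac{146}{4096}
\quad\text{for \catp.}
\]
Over one, two and three games, \catp gains only $0$, $-1/64$ and $-1/64$.

Thus the best move depends on the time left, even in a very simple case. We
will find the long-run value of the match by a method that requires no
information on the best moves.

\subsection{Model and addressed problem}

We use the model and notation of~\cite{AG}. Given the past, a game played in
style \Off is won, drawn or lost with probabilities $(p_w,p_d,p_\ell)$, and a
game played in style \Def with probabilities $(q_w,q_d,q_\ell)$. The
\emph{score} $X_n$ is the number of wins minus the number of losses in the first
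$n$ games. A policy $\pi$ chooses each style from the past results and the
horizon $N$. Its \emph{gain} and the \emph{optimal gain} are
\[
g_N^\pi:=\E_\pi[\sign(X_N)],\qquad g_N^\star:=\max_\pi g_N^\pi,
\qquad\text{with }\sign(0)=0 .
\]
The defense is \emph{fair} if $q_w=q_\ell$ and \emph{safe} if $q_d=1$. We write
$\lor$ for maximum and $\land$ for minimum. Throughout, offense is strictly
losing: $p_w<p_\ell$. The convention $p_d\le q_d$ of~\cite{AG} is not needed.

The main result of~\cite{AG}, Theorem~3 there, gives the limit of $g_N^\star$
whenever $p_w<p_\ell$ and $q_w\le q_\ell$. For a safe defense, it also asserts
that
\begin{equation}\label{eq:id}
g_N^\star=0\lor\max_{n\le N}g_n^{\catp}.
\end{equation}
Our aim is a simpler proof of that theorem. It cannot be proved exactly as
printed, because Section~\ref{sec:example} refutes~\eqref{eq:id}: for $N=4$, the
left side is at least $161/4096$ and the right side is $146/4096$. We prove all
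its other assertions without change, and we prove~\eqref{eq:id} in every case
where it is true.

\subsection{Contribution}

\begin{itemize}
\item We derive the three limits (Theorem~\ref{th:limits}) from a single
comparison with a random walk that involves no decisions (Lemma~\ref{lem:comp}),
together with two elementary lower bounds. Each case uses one explicit payoff
function. The only limit theorem needed is the central limit theorem for i.i.d.\
sums.

\item For a safe defense, we show that at a level score it is optimal to attack
when at least $m$ games remain and to defend otherwise, for an explicit $m$
independent of $N$. It follows that~\eqref{eq:id} holds if and only if
$g_N^\star=0$ or $p_w\ge p_\ell(1-p_w)$ (Theorem~\ref{th:safe}). The proof of the
limits does not use this result.
\end{itemize}

\section{Related Work}

Choosing between bold and timid play in a chess match is a textbook example of
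dynamic programming~\cite[Chapter~1]{Bertsekas}. The classification of the limits
is due to Anselmi and Gaujal~\cite{AG}, and theirs is the only earlier argument
for it that we know. They treat two strictly losing styles with the
Azuma--Hoeffding inequality. For a fair, non-safe defense, which is the hardest
case, they fix a policy, split the score into its offensive and defensive parts,
and distinguish whether the number of offensive games among the first $n$ is
$o(\sqrt n)$. One branch uses the central limit theorem, and the other uses
Azuma--Hoeffding and a union bound. For a safe defense, they deduce the limit
from~\eqref{eq:id}. Our proof needs no decomposition of the score, no count of
offensive games and no martingale inequality. It also bounds all policies at
once, which matters because the optimal policy changes with $N$.

The idea behind our treatment of the fair case comes from decision theory.
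Pomatto, Strack and Tamuz~\cite{PST} proved that a gamble with a larger mean
stochastically dominates one with a smaller mean once suitable independent noise
is added to both; Tarsney~\cite{Tarsney} found examples independently. Mu,
Pomatto, Strack and Tamuz~\cite{MPST} showed that, for bounded gambles,
sufficiently spread-out noise of Laplace type has this effect. The function
$\phi$ used below is a rescaled distribution function of a discrete version of
that noise. Lemma~\ref{lem:comp} is an operator form, applied to the Bellman
recursion, of the familiar fact that such dominance survives further independent
summands. We use no result of these papers.

The remaining tools are classical. Bounding the value of a gambling problem by a
suitable majorant of the payoff is the method of Dubins and Savage~\cite{DS}. Our
exponential payoffs are those of Chernoff's bound and of the gambler's ruin
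problem~\cite[Chapter~XIV]{Feller}, and~\eqref{eq:stop} below is the usual
recursion of optimal stopping.

\section{Random walks and two benchmark policies}

The lower bounds come from the same two policies as in~\cite{AG}: constant
defense, and \emph{catenaccio}, which attacks until the score reaches $+1$ and
then defends. Let $S_n$ be the score after $n$ games under constant defense. Let
$\tau\in\{1,2,\dots,\infty\}$ be the first time that the score reaches $+1$ under
constant offense.

\begin{lemma}\label{lem:lower}
Let $p_w<p_\ell$. If $q_w=q_\ell$, then $g_N^\star\ge0$ for all $N$. If $q_d=1$,
then in addition $\liminf_N g_N^\star\ge 2p_w/p_\ell-1$.
\end{lemma}

\begin{proof}
If $q_w=q_\ell$, then $S_N$ is symmetric, so constant defense gains $0$. If
$q_d=1$, catenaccio wins the match on $\{\tau\le N\}$, so
$g_N^\star\ge2\pp(\tau\le N)-1$. Put $\alpha:=\pp(\tau<\infty)$. After an initial
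loss the walk must climb one level twice, whence
$\alpha=p_w+p_d\alpha+p_\ell\alpha^2$. The roots of this equation are $1$ and
$p_w/p_\ell$, so $\alpha\ge p_w/p_\ell$.
\end{proof}

\section{Optimal play: dynamic programming with commuting operators}

\subsection{A comparison lemma}

For $f:\Z\to\R$, define
\begin{align*}
Pf(x)&:=p_wf(x+1)+p_df(x)+p_\ell f(x-1),\\
Qf(x)&:=q_wf(x+1)+q_df(x)+q_\ell f(x-1).
\end{align*}
Both operators preserve pointwise inequalities. They are linear combinations of
shifts, so $PQ=QP$. Let $V_n(x)$ be the optimal value at score $x$ with $n$ games
\emph{left}. Bellman's recursion is
\begin{equation}\label{eq:bellman}
V_0=\sign,\qquad V_{n}=PV_{n-1}\lor QV_{n-1},\qquad g_N^\star=V_N(0).
\end{equation}

\begin{lemma}\label{lem:comp}
If $f\ge\sign$ and $Pf\le Qf$ on $\Z$, then $g_N^\star\le Q^Nf(0)=\E[f(S_N)]$ for
all $N$.
\end{lemma}

\begin{proof}
We show that $V_n\le Q^nf$, which is true for $n=0$. If it is true for $n$, then
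$QV_n\le Q^{n+1}f$ and
\[
PV_n\le PQ^nf=Q^nPf\le Q^{n+1}f .
\]
By~\eqref{eq:bellman}, it is true for $n+1$.
\end{proof}

\subsection{Asymptotics}

The following statement is \cite[Theorem~3]{AG} without the
identity~\eqref{eq:id}.

\begin{theorem}\label{th:limits}
Let $p_w<p_\ell$, and let $N\to\infty$.
\begin{itemize}
\item[(i)] If $q_w<q_\ell$, then $g_N^\star\to-1$.
\item[(ii)] If $q_w=q_\ell>0$, then $g_N^\star\ge0$ for all $N$, and
$g_N^\star\to0$.
\item[(iii)] If $q_d=1$, then $g_N^\star\to0\lor(2p_w/p_\ell-1)$.
\end{itemize}
\end{theorem}

\begin{proof}
For $z>1$, the operators $P$ and $Q$ multiply the function $x\mapsto z^x$ by the
positive numbers
\[
\theta_p:=1+(z-1)(p_w-p_\ell/z)
\qquad\text{and}\qquad
\theta_q:=1+(z-1)(q_w-q_\ell/z).
\]

\noindent\emph{(i).}
For $z$ close to $1$, both numbers are less than $1$. The two styles have
symmetric roles in this case, so we may assume $\theta_p\le\theta_q$.
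Lemma~\ref{lem:comp} with $f(x):=2z^x-1$ gives
$-1\le g_N^\star\le2\theta_q^N-1\to-1$.

\medskip
\noindent\emph{(ii).}
Lemma~\ref{lem:lower} gives $g_N^\star\ge0$. If $f$ is strictly increasing, with
increments $d(x):=f(x)-f(x-1)$, then
\begin{equation}\label{eq:diff}
Qf(x)-Pf(x)=d(x)\Bigl[(q_w-p_w)\frac{d(x+1)}{d(x)}+p_\ell-q_\ell\Bigr].
\end{equation}
When the ratio $d(x+1)/d(x)$ is $1$, the bracket equals $p_\ell-p_w>0$. Fix
$r\in(0,1)$ such that the bracket is positive for every ratio in $[r,1/r]$. For
an integer $k\ge1$, take
\[
\phi(x):=\sign(x)\,(1-r^{|x|}),\qquad f(x):=\phi(x+k)+r^k .
\]
The successive increments of $f$ are $1-r$ times
$\dots,r^2,r,1,1,r,r^2,\dots$, so $Pf\le Qf$ by~\eqref{eq:diff}. Also
$f\ge\sign$, because $f$ is increasing, $f(0)=1$ and $f\ge-1$.

The steps of $S_N$ have mean $0$ and variance $2q_w>0$. By the central limit
theorem, $\pp(S_N>M)$ and $\pp(S_N<-M)$ tend to $1/2$ for every fixed $M$. Since
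$f$ is bounded and tends to $r^k\pm1$ at $\pm\infty$, Lemma~\ref{lem:comp} gives
\[
\limsup_{N}g_N^\star\le\lim_N\E[f(S_N)]=r^k .
\]
Now let $k\to\infty$.

\medskip
\noindent\emph{(iii).}
Here $Q$ is the identity. Define $z\in(1,2]$ by $1/z:=(1/2)\lor(p_w/p_\ell)$, so
that $\theta_p\le1$, and take
\[
f(x):=1\land(2z^{x-1}-1).
\]
Each of the two functions $h$ in this minimum satisfies $Ph\le h$, hence
$Pf\le f=Qf$. Also $f\ge\sign$, because $f(x)=1$ for $x\ge1$, $f(0)=2/z-1\ge0$
and $f\ge-1$. Lemma~\ref{lem:comp} gives
$g_N^\star\le f(0)=0\lor(2p_w/p_\ell-1)$, and Lemma~\ref{lem:lower} gives the
matching lower bound in the limit.
\end{proof}

\subsection{Safe defense: the finite-horizon identity}

It remains to settle~\eqref{eq:id}. Let the defense be safe and the score level,
with $n\ge1$ games left. Consider the \emph{single attempt}: attack once, then
attack only while behind. It yields $+1$ after an initial win, $-1$ after an
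initial loss that is not recovered in the other $n-1$ games, and $0$ otherwise.
Its value is therefore
\[
b_n:=p_w-p_\ell\,\pp(\tau\ge n).
\]
Let $m:=\inf\{n\ge1:b_n\ge0\}$, with $\inf\emptyset=\infty$. Since
$b_1=p_w-p_\ell<0$ and $b_2=p_w-p_\ell(1-p_w)$, we have $m\ge2$, with equality if
and only if $p_w\ge p_\ell(1-p_w)$.

\begin{theorem}\label{th:safe}
Let $p_w<p_\ell$, $q_d=1$ and $N\ge1$.
\begin{itemize}
\item[(i)] It is optimal to defend when ahead, to attack when behind, and, at a
level score, to attack if and only if at least $m$ games remain.
\item[(ii)] The identity~\eqref{eq:id} holds if and only if $g_N^\star=0$ or
$p_w\ge p_\ell(1-p_w)$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{(i).}
Recursion~\eqref{eq:bellman} reads $V_n=V_{n-1}\lor PV_{n-1}$. Thus $V_n$ and
$PV_n$ are nondecreasing in $n$, and unrolling the recursion gives
\begin{equation}\label{eq:stop}
V_n=V_0\lor PV_{n-1}.
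\end{equation}
At a positive score, defense secures the maximal value $1$. At a negative score,
$V_0=-1$, so offense is optimal by~\eqref{eq:stop}. At score $0$, we have
$V_n(0)=0\lor a_n$, where $a_n:=PV_{n-1}(0)$ is nondecreasing. Hence offense is
optimal there if $n\ge m':=\inf\{n\ge1:a_n\ge0\}$, and strictly worse than
defense if $n<m'$. For finite $n\le m'$, attacking at score $0$ and then
following these optimal choices is the single attempt, so $a_n=b_n$. It follows
that $m'=m$.

\medskip
\noindent\emph{(ii).}
We have $g_N^\star\ge0$ and $g_n^{\catp}\le g_n^\star\le g_N^\star$ for $n\le N$.
So~\eqref{eq:id} holds if $g_N^\star=0$. It also holds if $m=2$, because the
policy in~(i) is then \catp.

Conversely, suppose that $g_N^\star>0$ and $m\ge3$; in particular $p_w>0$. We show
that $g_n^{\catp}<g_N^\star$ for each $n\le N$. For $n=1$, this follows from
$g_1^{\catp}=0$. For $n\ge2$, alternating losses and wins bring \catp, with
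positive probability, to a level score with $j\in\{2,3\}$ games left. If $j=3$
and $p_d>0$, one more draw lets us take $j=2$. If $j=3$ and $p_d=0$, then
$\tau\ne2$ almost surely, so $b_3=b_2<0$ and $m\ge4$. In all cases $2\le j<m$.
Thus, with positive probability, \catp attacks in a state where defense is
strictly better. Therefore $g_n^{\catp}<g_n^\star\le g_N^\star$.
\end{proof}

Combined with Theorem~\ref{th:limits}(iii) and the monotonicity of $g_N^\star$,
this shows that, for a safe defense, \eqref{eq:id} fails for all large $N$ when
\[
p_\ell/2<p_w<p_\ell(1-p_w),
\]
and holds for all $N$ for every other pair $p_w<p_\ell$. When $p_d=0$, the
exceptional range is $1/3<p_w<(3-\sqrt5)/2$. It contains the value $3/8$ of
Section~\ref{sec:example}.

\section{Conclusion}

When offense is strictly losing and defense is at best fair, the limit of the
optimal gain can be found without studying any optimal policy. One enlarges the
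payoff so that a single style is best in the last game, and commutation makes
that style best throughout the match. The optimal policy is needed only for the
finite-horizon statement under a safe defense. There, \catp has the right form,
but its threshold of two remaining games must in general be replaced by $m$.

\begin{thebibliography}{9}

\bibitem{AG}
J.~Anselmi and B.~Gaujal.
Can a weaker player win? Adaptive play in repeated games.
arXiv:2604.15315, 2026.

\bibitem{Bertsekas}
D.~P. Bertsekas.
\emph{Dynamic Programming and Optimal Control}, Vol.~I.
Athena Scientific, 3rd edition, 2005.

\bibitem{DS}
L.~E. Dubins and L.~J. Savage.
\emph{How to Gamble If You Must: Inequalities for Stochastic Processes}.
McGraw-Hill, 1965.

\bibitem{Feller}
W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications}, Vol.~1.
Wiley, 3rd edition, 1968.

\bibitem{MPST}
X.~Mu, L.~Pomatto, P.~Strack, and O.~Tamuz.
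Background risk and small-stakes risk aversion.
arXiv:2010.08033, 2020.

\bibitem{PST}
L.~Pomatto, P.~Strack, and O.~Tamuz.
Stochastic dominance under independent noise.
\emph{Journal of Political Economy}, 128(5):1877--1900, 2020.
arXiv:1807.06927.

\bibitem{Tarsney}
C.~Tarsney.
Exceeding expectations: stochastic dominance as a general decision theory.
arXiv:1807.10895, 2018.

\end{thebibliography}

\end{document}
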